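\documentclass{article}

\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newenvironment{proof}
{\noindent {\textbf{Proof:}~ }}
{\hfill\rule{2mm}{2mm} \vspace{\parskip} }
\newcommand{\pen}{\mathrm{pen}}

\begin{document}

\title{\bf The Complexity of Bribing $3$-Veto and Other Scoring Elections at Nearly Equal Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Some election systems are easy to bribe when all voters cost the same, and hard to bribe when each voter has a price. Among $k$-approval and $k$-veto elections, the one such system is $3$-veto. Its known hardness proof uses voters who cost more than the entire budget. We ask how unequal the prices really have to be. We consider constructive bribery with unweighted voters and positive prices, where a tie counts as a win.

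The answer is a sharp threshold. Bribery of $3$-veto elections is polynomial-time computable if no price is more than $4/3$ times another, and NP-complete for every fixed pair of prices whose ratio exceeds $4/3$. For the scoring vectors $(0,\ldots,0,-1,-t)$, with a fixed rational $t>1$, the same holds with $4/3$ replaced by
\[
\min\left\{2-\frac1t,\ \frac{\lfloor t\rfloor+2}{t+1}\right\},
\]
a function that jumps at every integer. For $(1,0,\ldots,0,-1)$, every bound greater than $1$ on the price ratio gives a problem Turing equivalent to minimum-weight exact bipartite matching.

Together with known results, this classifies bribery for every polynomial-time uniform pure scoring rule and every bound on the price ratio.
\end{abstract}

\section{\uppercase{Introduction}}

An agent who dislikes the outcome of an election may try to pay some voters to vote differently. Faliszewski, Hemaspaandra, and Hemaspaandra~\cite{FHH09} introduced the computational study of such bribery, following the proposal of Bartholdi, Tovey, and Trick~\cite{BTT89} that an attack is less of a threat when it is hard to find. They defined an unpriced problem, in which the briber may change a given number of votes, and a priced problem, \$bribery, in which voters have individual prices and the briber has a budget.

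These models are two extremes. In a campaign, one voter may well take a fifth more effort to convince than another, without any voter being out of reach. If an election system is vulnerable in the first model and resistant in the second, neither result says what happens in such a campaign.

Lin~\cite{Lin11} classified unpriced bribery for $k$-approval and $k$-veto elections. He placed $3$-veto in P through a connection with edge covers, and left its priced version open. Fitzsimmons and Hemaspaandra~\cite{FH23} proved that version NP-complete, and showed that $2$-approval and $2$-veto remain easy with prices. Thus $3$-veto is the only member of the two families whose classification is changed by prices. In their reduction, each voter either costs $1$ or costs more than the budget.

For equal prices, Hemaspaandra and Schnoor~\cite{HS16} extended Lin's classification to all pure scoring rules. They also found that one of their easy rules, $(0,\ldots,0,-1,-2)$, becomes hard if some voters are declared unbribable. Restrictions on the numbers in the input have been examined for other attacks, such as restricted costs in swap bribery~\cite{DS12} and restricted weights in control~\cite{FHH15}.

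An example shows why the ratio of the prices should matter. Consider a $3$-veto election with candidates $p,x,y,z,u,v,w$. Each of the sets $\{p,x,y\}$, $\{p,x,z\}$, and $\{p,y,z\}$ is vetoed by $4$ voters, and $\{u,v,w\}$ is vetoed by $16$ voters. So $p$ has $12$ vetoes and loses to $x$, $y$, and $z$, who have $8$ each. The briber can pay three of the voters who veto $p$, one of each kind, to veto $\{x,y,z\}$. Then $p$, $x$, $y$, and $z$ win with $9$ vetoes each. Alternatively, the briber can pay four of the $16$ other voters to veto $\{x,y,z\}$, after which all seven candidates tie. The second plan is cheaper exactly when the voters who veto $p$ cost more than $4/3$ times as much as the others.

We prove that this example is the worst case: in every $3$-veto election, any four bribed voters who did not veto $p$ can be replaced by at most three who do. Up to a price ratio of $4/3$, the briber therefore needs only a constant number of voters of the former kind, and the rest is a matching problem. At any larger ratio, the budget can force the briber to use only those voters, and choosing them is NP-hard.

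We then answer the same question for all pure scoring rules. Most of the work concerns rules that penalize the last two positions unequally. Their threshold is the smaller of two rates of exchange, and depends discontinuously on the scoring vector.

\section{Table of Results}

The \emph{spread} of an instance is its largest price divided by its smallest. The table gives the complexity of \$bribery on instances of spread at most $\rho$, for a fixed rational $\rho\ge1$. Entries proved here are in bold. We write mwe for Turing equivalence to Minimum-Weight Exact Bipartite Matching.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ l || c | c | c | c | }
 & critical spread $\rho^*$ & $\rho=1$ & $1<\rho\le\rho^*$ & $\rho>\rho^*$\\
\hline\hline
trivial, $1$-app, $2$-app, $1$-veto, $2$-veto & $\infty$ & P & P & --\\
\hline
$3$-veto & {\boldmath$4/3$} & P & \textbf{P} & \textbf{NPC}\\
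\hline
$(0,\ldots,0,-1,-t)$, rational $t>1$ & {\boldmath$\min\{2-\frac1t,\frac{\lfloor t\rfloor+2}{t+1}\}$} & P & \textbf{P} & \textbf{NPC}\\
\hline
$(1,0,\ldots,0,-1)$ & \textbf{1} & P & -- & \textbf{mwe}\\
\hline
\end{tabular}
\end{center}

\noindent For every pure scoring rule not ultimately equivalent to one of these, the problem is NP-complete already at $\rho=1$~\cite{HS16}.

\section{\uppercase{Preliminaries}}

\subsection{Election Systems of Interest}

An election has a set $C$ of $m$ candidates and a list $V$ of $n$ unweighted voters, each with a strict ranking of $C$. A scoring vector $(\alpha_1,\ldots,\alpha_m)$ of nonincreasing rationals awards $\alpha_i$ points for each appearance in position $i$. All candidates of maximum score win. A \emph{pure scoring rule}~\cite{BD10} has one vector for each $m$, obtained from the previous vector by inserting one entry. As in~\cite{HS16}, we always require the $m$th vector to be computable in time polynomial in $m$. Two rules are \emph{ultimately equivalent} if, for all large $m$, their vectors agree up to an increasing affine map.

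In $k$-approval the top $k$ positions score $1$, in $k$-veto the bottom $k$ positions score $-1$, and in both the remaining positions score $0$. \emph{First-Last} is the rule $(1,0,\ldots,0,-1)$. For coprime integers $\alpha>\beta\ge1$, we call $(0,\ldots,0,-\beta,-\alpha)$ the \emph{$(\alpha,\beta)$-veto} rule. This is the third row of the table, with $t=\alpha/\beta$.

\begin{definition}
The \emph{critical spread} of $3$-veto is $\rho^*=4/3$. The critical spread of $(\alpha,\beta)$-veto is $\rho^*=\min\{\rho_1,\rho_2\}$, where
\[
s=\lfloor\alpha/\beta\rfloor+1,\qquad
\rho_1=\frac{2\alpha-\beta}{\alpha},\qquad
\rho_2=\frac{(s+1)\beta}{\alpha+\beta}.
\]
\end{definition}

\subsection{The Bribery Problem}

\begin{description}
\item[Name:] \emph{$\mathcal{E}$-\$Bribery}~\cite{FHH09}
\item[Instance:] An election $(C,V)$, a candidate $p$, a positive integer price $\pi(v)$ for each voter, and a budget. Prices and budget are in binary.
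\item[Question:] Can $p$ be made a winner under $\mathcal E$ by changing the rankings of voters whose total price is within the budget?
\end{description}

For a fixed number of candidates this problem is in P for every scoring vector~\cite{FHH09}, so ultimately equivalent rules need not be distinguished. Spread $1$ is unpriced bribery, for which the following is known.

\begin{theorem}[\cite{HS16}, Theorem 3.1]\label{thm:hs}
Unpriced bribery is in P for a pure scoring rule that is ultimately equivalent to the trivial (all-zero) rule, $1$- or $2$-approval, $1$-, $2$-, or $3$-veto, some $(\alpha,\beta)$-veto, or First-Last. It is NP-complete for every other pure scoring rule.
\end{theorem}

Moving $p$ to the top of a ranking neither lowers the score of $p$ nor raises any other score. We thus assume throughout that bribed voters rank $p$ first, and that $m\ge4$.

\subsection{Covering and Matching Problems}

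Our NP-hardness results start from the following NP-complete problem.

\begin{description}
\item[Name:] \emph{Exact Cover by 3-Sets (X3C)}~\cite{GJ79}
\item[Instance:] A set $S$ of $3r$ elements and three-element subsets $T_1,\ldots,T_\nu$ of $S$, with $\nu\ge r\ge1$.
\item[Question:] Do some $r$ of these subsets partition $S$?
\end{description}

Given a multigraph and an integer $b(v)$ for each vertex, a \emph{perfect $b$-matching} is a set of edges meeting each vertex $v$ exactly $b(v)$ times. If edges have weights, one of minimum weight can be found in polynomial time, when one exists (\cite{EJ70}; see also \cite[Theorem 2]{FH23}). We need one further matching problem.

\begin{description}
\item[Name:] \emph{Minimum-Weight Exact Bipartite Matching}
\item[Instance:] A simple bipartite graph with red and blue edges, nonnegative integer edge weights $w(e)$ in binary, and nonnegative integers $r$ and $W$.
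\item[Question:] Is there a perfect matching with exactly $r$ red edges and weight at most $W$?
\end{description}

Without weights this is \emph{Exact Bipartite Matching}~\cite{PY82}, which is in RP~\cite{MVV87}. A recent preprint of Du~\cite{Du26} announces a deterministic polynomial-time algorithm for it, which we do not use. For binary weights we know of neither a polynomial-time algorithm nor an NP-hardness proof.

\section{Exchanging Bribed Voters}\label{sec:exchange}

In $k$-veto and $(\alpha,\beta)$-veto it is convenient to count penalties. The \emph{penalty} $\pen(c)$ is minus the score of $c$, and the \emph{margin} of $c$ is $\pen(c)-\pen(p)$. So $p$ wins exactly when no margin is negative. In particular, $p$ wins if $\pen(p)=0$.

A \emph{ballot} lists only the penalized candidates. In $k$-veto it is a set of $k$ candidates. In $(\alpha,\beta)$-veto it is a pair $(c,c')$ of distinct candidates, giving penalty $\alpha$ to $c$ and $\beta$ to $c'$. We use two standard facts to assemble ballots; the second appears in~\cite{HS16}.

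\begin{description}
\item[(A)] If $0\le y_c\le q$ are integers with $\sum_c y_c=kq$, then there are $q$ ballots of $k$-veto that veto each $c$ exactly $y_c$ times. To see this, write $y_c$ consecutive copies of each $c$ in a list and deal the list cyclically to the ballots.
\item[(B)] If $y_c,z_c\ge0$ are integers with $\sum_c y_c=\sum_c z_c=q$ and $y_c+z_c\le q$, then there are $q$ pairs of distinct candidates in which $c$ is the first entry $y_c$ times and the second entry $z_c$ times. Indeed, Hall's condition holds: first entries equal to $c$ are compatible with $q-z_c\ge y_c$ second entries, and two different first entries are together compatible with all $q$.
\end{description}

A voter is an \emph{opponent} if his or her original ballot penalizes $p$, and a \emph{bystander} otherwise. To \emph{release} a bribed voter is to restore the original ballot. The original ballot of a bystander can only increase margins. When releasing bystanders we may therefore ignore it, and count only the loss of the ballots they had been bribed to cast.

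\subsection{$k$-Veto Elections}

\begin{theorem}\label{thm:exk}
Consider a successful bribery of a $k$-veto election with $m>k$, and any set $R$ of $k+1$ bribed bystanders. There is a successful bribery obtained by releasing $R$ and bribing at most $k$ further opponents.
\end{theorem}

\begin{proof}
Let $U$ be the set of unbribed opponents, so that $\pen(p)=|U|$. If $|U|\le k$, we bribe all of $U$. Suppose that $|U|>k$. Call $c\ne p$ \emph{safe} if every voter in $U$ vetoes $c$. The margin of a safe candidate stays nonnegative whichever bystanders are released and whichever members of $U$ are bribed.

Let $\ell_c\le k+1$ be the number of voters in $R$ who were bribed to veto $c$. As $\sum_c\ell_c=k(k+1)$, at most $k$ candidates have $\ell_c=k+1$. For each such candidate that is not safe, pick a voter in $U$ who does not veto it. Extend these voters to a set $X\subseteq U$ of size $k$. Let $t_c$ be the number of voters in $X$ who veto $c$, so that $\sum_{c\ne p}t_c=k(k-1)$.

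After we release $R$ and erase the ballots of $X$, the margin of $c$ is at least $k-\ell_c-t_c$. It suffices to give each unsafe $c\neq p$ another
\[
y_c=\max(0,\ \ell_c-k+t_c)
\]
vetoes. Put $y_c=0$ for safe $c$. For unsafe $c$, either $\ell_c\le k$ or $t_c\le k-1$, so $y_c\le k$. Moreover,
\[
\sum_{c\ne p} y_c\ \le\ |\{c : \ell_c=k+1\}|+\sum_{c\ne p}t_c\ \le\ k+k(k-1)=k^2.
\]
There are at least $k$ candidates other than $p$, so we can increase the $y_c$, keeping each at most $k$, until they sum to $k^2$. By (A), the voters of $X$ can cast these vetoes.~\end{proof}

\subsection{$(\alpha,\beta)$-Veto Elections}

With unequal penalties there is a new difficulty. Erasing a ballot $(c,p)$ helps $c$ more than it helps $p$, so the opponents we bribe must be drawn from several different classes. The number $s$ is the least number of classes for which erasing one ballot from each improves every margin.

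\begin{theorem}\label{thm:exab}
For $(\alpha,\beta)$-veto there is a constant $N$ with the following property. Given a successful bribery and any $N$ bribed bystanders, there is a successful bribery obtained by releasing a nonempty set $R$ of these bystanders and bribing a set $X$ of further opponents, where $\rho^*|X|\le|R|$.
\end{theorem}

\begin{proof}
Define the integers
\[
\varepsilon=s\beta-\alpha,\quad x=\alpha(\alpha+\beta),\quad h=\beta(\alpha+\beta),\quad
\Gamma=\alpha^2(x^2+2x),\quad N=(2\Gamma)^4,
\]
\[
K_1=\rho_1x=(2\alpha-\beta)(\alpha+\beta),\qquad K_2=\rho_2x=x+\alpha\varepsilon.
\]
We have $1\le\varepsilon\le\beta$, $\alpha h=\beta x$, $h<x$, and $2\le s\le x$. Since $\alpha\ge2$, we also have $x\ge2(\alpha+\beta)$. Finally, $x<K_i<2x\le\Gamma$ for $i=1,2$.

We first select bystanders whose new ballots are alike. Any list of $j^2$ items contains $j$ equal items or $j$ distinct items. Applying this twice, we obtain a set $F$ of $2\Gamma$ of the given bystanders such that the first entries of their new ballots are all equal or all distinct, and likewise the second entries. Fix one of these ballots, $(d,e)$. Call $d$ a \emph{hub} if all first entries are equal, and call $e$ a hub if all second entries are equal. A candidate that is not a hub occurs at most once as a first entry and at most once as a second entry. For $K\in\{K_1,K_2\}$ this has two consequences.

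\begin{description}
\item[(i)] Releasing any $K$ voters of $F$ lowers the margin of $d$ by at most $\alpha K$, that of $e$ by at most $\beta K$, and every other margin by at most $\alpha+\beta$.
\item[(ii)] Given at most $s$ candidates that are not hubs, we can choose the $K$ voters so that the margins of these candidates are not lowered at all. This excludes at most $2s\le\Gamma$ voters of $F$.
\end{description}

Every opponent we bribe will cast the ballot $(d,e)$. Let $U$ be the set of unbribed opponents, and let $P$ be the current penalty of $p$. Let $U_c$ be the set of voters in $U$ with ballot $(c,p)$, and put $u_c=|U_c|$ and $Q=\{c : u_c\ge x\}$. We use the first of the following cases that applies.

\medskip\noindent\textbf{Case 1:} $P\le\Gamma$.
Then $|U|\le\Gamma$. We bribe all of $U$ and release all of $F$. Now $p$ has no penalty, and $\rho^*|U|\le2\Gamma=|F|$.

\medskip\noindent\textbf{Case 2:} At least $x$ voters of $U$ rank $p$ last.
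We bribe $x$ of them and release $K_1$ voters of $F$. Erasing the $x$ old ballots raises every margin by at least $(\alpha-\beta)x\ge\alpha+\beta$. Counting the new ballots as well, the margin of $d$ rises by at least $(2\alpha-\beta)x=\alpha K_1$. The margin of $e$ rises by at least $\alpha x$, which is at least $\beta K_1$ because $\alpha^2\ge\beta(2\alpha-\beta)$. By (i), the bribery succeeds.

\medskip
In the remaining cases we release $K_2$ voters of $F$ and bribe $x_c$ voters of each $U_c$, where $\sum_c x_c=x$. Erasing the old ballots of these opponents changes the margin of $c$ by
\[
\beta x-\alpha x_c=\alpha(h-x_c).
\]
A candidate with $x_c=0$ always recovers its loss in (i). For $d$ the gain is $(\alpha+\beta)x\ge\alpha x+\alpha^2\varepsilon=\alpha K_2$, for $e$ it is $2\beta x\ge\beta K_2$, and for any other candidate it is $\beta x\ge\alpha+\beta$. So we need only check candidates with $x_c>0$.

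\medskip\noindent\textbf{Case 3:} At least $x+2$ of the sets $U_c$ are nonempty.
Take $x_c=1$ for $x$ of the corresponding candidates, avoiding $d$ and $e$. Each gains $\beta x-\alpha\ge\alpha+\beta$.

\medskip\noindent\textbf{Case 4:} $|Q|\ge s$.
Consider the $s$ integers
\[
h-\alpha\varepsilon,\quad h-\beta\varepsilon,\quad h,\ \ldots,\ h.
\]
They lie between $1$ and $h$, and their sum is $(\alpha+\beta)(s\beta-\varepsilon)=x$. Use them as the values $x_c$ of $s$ members of $Q$, giving the first to $d$ if $d$ is among these members, and the second to $e$ if $e$ is. If $d$ is among them, it gains $\alpha^2\varepsilon+\alpha x=\alpha K_2$. If $e$ is among them, it gains $\alpha\beta\varepsilon+\beta x=\beta K_2$. The other chosen members have nonnegative gain, and by (ii) we can arrange that they lose nothing.

\medskip\noindent\textbf{Case 5:} Some $c\in Q$ has $\alpha u_c\ge P+\alpha x$.
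Take $x_c=x$. The remaining voters of $U_c$ alone give $c$ a penalty of at least $P$.

\medskip\noindent\textbf{Case 6:} None of the above.
Since Cases 2 and 3 fail, at most $x^2+x$ voters of $U$ lie outside $\bigcup_{c\in Q}U_c$. Each gives $p$ a penalty of at most $\alpha$, so
\begin{equation}\label{eq:P}
\alpha P\ \le\ \beta\sum_{c\in Q}\alpha u_c+\alpha^2(x^2+x).
\end{equation}
Since Case 4 fails, $\beta|Q|\le(s-1)\beta\le\alpha$. Since Case 5 fails, each term $\alpha u_c$ in (\ref{eq:P}) is less than $P+\alpha x$. Substituting gives $\alpha P\le\beta|Q|P+\Gamma$. As $P>\Gamma$, this forces $\beta|Q|=\alpha$. Now fix $c\in Q$ and substitute for all terms except that of $c$. We obtain $\alpha P\le\beta\alpha u_c+(\alpha-\beta)P+\Gamma$, and hence
\[
\alpha u_c\ge P-\Gamma\qquad\text{for every }c\in Q.
\]

Take $x_c=h$ for each $c\in Q$. These values sum to $\alpha h/\beta=x$. Members of $Q$ that are not hubs have nonnegative gain, and by (ii) we can arrange that they lose nothing. A hub $c\in Q$ is still penalized by each of the $2\Gamma-K_2\ge\Gamma$ voters of $F$ who were not released. Its penalty is therefore at least
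\[
\alpha(u_c-h)+\Gamma\ \ge\ P-\beta x,
\]
which is the new penalty of $p$.~\end{proof}

\section{Bribery up to the Critical Spread}

We next show that the choice of bystanders is the only hard part of the problem. The algorithms for this step adapt known ones: the matching construction of~\cite{FH23} for $2$-veto, and the dynamic programming of~\cite{HS16}. The plan of bounding the number of bribed bystanders and then trying all choices also comes from the treatment of unpriced $(\alpha,\beta)$-veto in~\cite{HS16}. What Section~\ref{sec:exchange} adds is the exact rate of exchange.

\begin{theorem}\label{thm:fixed}
In $3$-veto and $(\alpha,\beta)$-veto elections with arbitrary prices, given a set $B$ of bystanders, one can find in polynomial time a cheapest successful bribery whose bribed bystanders are exactly $B$, or determine that there is none.
\end{theorem}

\begin{proof}
Let $v_c$ be the penalty that $c$ receives from the original ballots of the voters outside $B$.

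For $3$-veto, we try each number $j$ of opponents to bribe. Then $q=|B|+j$ voters are bribed, and $p$ ends with $T=v_p-j$ vetoes. View an opponent who vetoes $\{p,c,c'\}$ as an edge $cc'$ whose weight is the voter's price. By (A), we seek a cheapest set $J$ of $j$ edges for which there are integers $0\le y_c\le q$, for $c\ne p$, with $\sum_c y_c=3q$ and $v_c-\deg_J(c)+y_c\ge T$. With $b(c)=v_c+q-T$, the last condition reads
\[
\deg_J(c)+(q-y_c)\le b(c).
\]
If some $b(c)$ is negative, we discard $j$. Otherwise add a vertex $u$ joined to each $c\ne p$ by $q$ edges, and a vertex $u'$ joined to each $c\neq p$ by $b(c)$ edges, all of weight $0$. Put
\[
b(u)=(m-4)q,\qquad b(u')=\sum_{c\ne p}b(c)-b(u)-2j,
\]
and discard $j$ if $b(u')<0$. Counting degrees shows that a perfect $b$-matching has exactly $j$ opponent edges. Let $q-y_c$ be the number of its edges between $c$ and $u$. Then $\sum_c y_c=3q$, and the edges between $c$ and $u'$ make up the slack in the inequality for $c$. Conversely, every feasible $J$ and $(y_c)$ gives a perfect $b$-matching in this way. So we compute one of minimum weight.

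For $(\alpha,\beta)$-veto, we try each number $i$ of bribed opponents who rank $p$ last and each number $j$ who rank $p$ next to last. Put $q=|B|+i+j$ and $T=v_p-\alpha i-\beta j$. For each $c\ne p$ we must choose nonnegative integers $(i_c,j_c,y_c,z_c)$. Here $i_c$ and $j_c$ count the bribed voters with original ballots $(p,c)$ and $(c,p)$, and cannot exceed the numbers available. We always take the cheapest such voters, which determines the cost of the choice. By (B), the choices describe a successful bribery exactly when
\[
y_c+z_c\le q,\qquad v_c-\beta i_c-\alpha j_c+\alpha y_c+\beta z_c\ge T
\]
for each $c$, and the quadruples sum to $(i,j,q,q)$. We process the candidates in order, storing the least cost of each of the at most $(n+1)^4$ partial sums.~\end{proof}

Call a bystander $v$ a \emph{bargain} if some opponent costs more than $\rho^*\pi(v)$. An instance of spread at most $\rho^*$ has no bargains.

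\begin{theorem}\label{thm:easy}
For $3$-veto and for each fixed $(\alpha,\beta)$-veto rule, \$bribery with spread at most $\rho^*$ is in P. More generally, instances with arbitrary prices and $g$ bargains can be solved in time $2^g$ times a polynomial in the input length.
\end{theorem}

\begin{proof}
If there are no opponents, $p$ already wins. Otherwise let $\bar\pi$ be the largest price of an opponent. Let $N=4$ for $3$-veto, and let $N$ be as in Theorem~\ref{thm:exab} for $(\alpha,\beta)$-veto. Among the cheapest successful briberies, take one with the fewest bystanders.

Suppose it bribes $N$ bystanders who are not bargains. By Theorem~\ref{thm:exk} or~\ref{thm:exab}, we can exchange a nonempty set $R$ of them for at most $|R|/\rho^*$ opponents. This saves at least $|R|\bar\pi/\rho^*$ and costs at most that much, contradicting our choice. It therefore suffices to apply Theorem~\ref{thm:fixed} to every set $B$ that consists of some bargains and fewer than $N$ other bystanders. There are at most $2^g(n+1)^{N-1}$ such sets.~\end{proof}

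\section{Bribery Above the Critical Spread}

We now prove that the rates of Section~\ref{sec:exchange} mark the onset of hardness. Let $\sigma$ be the total penalty of one ballot, so $\sigma=3$ for $3$-veto and $\sigma=\alpha+\beta$ for $(\alpha,\beta)$-veto. The task of choosing bystanders is captured by the following problem.

\begin{description}
\item[Name:] \emph{Ballot Packing}
\item[Instance:] A set $Y$ of candidates, a list $L$ of ballots over $Y$, a nonnegative integer capacity $\kappa(c)$ in unary for each $c\in Y$, and an integer $1\le q\le|L|$.
\item[Question:] Are there $q$ ballots in $L$ that together give each $c\in Y$ a penalty of at most $\kappa(c)$?
\end{description}

This is a close relative of the voter control problems shown to be hard in~\cite{Lin11,HS16}. We include a direct proof for the form we need.

\begin{theorem}\label{thm:pack}
Ballot Packing is NP-hard for $3$-veto and for each $(\alpha,\beta)$-veto rule.
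\end{theorem}

\begin{proof}
For $3$-veto, X3C is the special case with all capacities $1$ and $q=r$.

For $(\alpha,\beta)$-veto, take an instance of X3C. Let $Y$ consist of $S$, a candidate $z$, and candidates $v_i,w_i$ for $1\le i\le\nu$. For $T_i=\{t_{i,1},t_{i,2},t_{i,3}\}$, the list $L$ contains two groups of ballots:
\begin{align*}
\mathrm{In}_i:&\quad (t_{i,1},v_i),\ (t_{i,2},v_i),\ (t_{i,3},w_i),\ \text{and $\alpha-2$ copies of }(z,v_i);\\
\mathrm{Out}_i:&\quad (v_i,w_i)\ \text{and $\beta-1$ copies of }(v_i,z).
\end{align*}
Each element of $S$ has capacity $\alpha$. Put $\kappa(v_i)=\alpha\beta$, $\kappa(w_i)=\beta$, and
\[
\kappa(z)=\alpha(\alpha-2)r+\beta(\beta-1)(\nu-r),\qquad q=(\alpha+1)r+\beta(\nu-r).
\]
Given an exact cover, take $\mathrm{In}_i$ for the sets in the cover and $\mathrm{Out}_i$ for the others. These are $q$ ballots, and they meet every capacity exactly.

Conversely, the capacities sum to $(\alpha+\beta)q$, so any solution meets each of them exactly. Since $\alpha$ and $\beta$ are coprime, $v_i$ can receive penalty $\alpha\beta$ in only two ways: from the $\alpha$ ballots in which it is the second entry, or from the $\beta$ ballots in which it is the first. Exactly one of $(t_{i,3},w_i)$ and $(v_i,w_i)$ is chosen. Hence the ballots chosen for $T_i$ are precisely $\mathrm{In}_i$ or precisely $\mathrm{Out}_i$. Each element of $S$ is penalized once, so the sets of the former kind are an exact cover.~\end{proof}

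\begin{theorem}\label{thm:hard}
Fix positive integers $\pi_0,\pi_1$ with $\pi_1/\pi_0>\rho^*$. For $3$-veto and for each $(\alpha,\beta)$-veto rule, \$bribery is NP-complete even if every price is $\pi_0$ or $\pi_1$.
\end{theorem}

\begin{proof}
Membership in NP is clear. We reduce from Ballot Packing. The construction uses a set $D$ of new candidates, a subset $D_0\subseteq D$, a list $O$ of opponent ballots, and a target ballot $\tau$. For a ballot $o$, write $o(c)$ for the penalty it gives to $c$, and let
\[
\Phi(o)=\sum_{c\in D_0}\bigl(o(c)-o(p)\bigr)
\]
be its contribution to the total margin of $D_0$. We take these objects from an applicable row below.

\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ l || c | c | c | c | c | c | }
 & $D$ & $D_0$ & $O$ & $\tau$ & $\Phi(\tau)$ & $\Phi(o)$, $o\in O$\\
\hline\hline
$3$-veto & $d_1,d_2,d_3$ & $D$ & $\{p,d_i,d_j\}$, $i<j$ & $\{d_1,d_2,d_3\}$ & $3$ & $-1$\\
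\hline
$\rho^*=\rho_1$ & $d_1,d_2$ & $d_1$ & $(p,d_1)$ & $(d_1,d_2)$ & $\alpha$ & $\beta-\alpha$\\
\hline
$\rho^*=\rho_2$ & $d_1,\ldots,d_s$ & $D$ & $(d_i,p)$, $1\le i\le s$ & $(d_1,d_2)$ & $\alpha+\beta$ & $\alpha-s\beta$\\
\hline
\end{tabular}
\end{center}

\noindent Each row has three properties.
\begin{enumerate}
\item The ballots of $O$ together penalize $p$ strictly more than any member of $D$.
\item Every ballot $o$ that does not penalize $p$ has $0\le\Phi(o)\le\Phi(\tau)$.
\item Every $o\in O$ has $\Phi(\tau)-\Phi(o)=\rho^*\Phi(\tau)$.
\end{enumerate}

Given $(Y,L,\kappa,q)$, our candidates are $p$, the members of $D$ and $Y$, and three buffer candidates. For each ballot in $L$ there is a voter of price $\pi_0$. All other voters have price $\pi_1$. These include $\ell=\sigma(q+|L|)+\sigma^2$ copies of the list $O$. Let $P$ be the resulting penalty of $p$. Finally we add bystanders, each penalizing at most one member of $D\cup Y$ and otherwise only buffers, until
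\[
\pen(c)=P-q\,\tau(c)\quad(c\in D),\qquad \pen(c)=P+\kappa(c)\quad(c\in Y),
\]
and each buffer has penalty at least $P$. By Property 1, the amount to be added to each member of $D\cup Y$ is at least $\ell-\sigma(q+|L|)=\sigma^2$. It can be added exactly: this is immediate for $3$-veto, and every integer at least $\alpha\beta$ is a nonnegative integer combination of $\alpha$ and $\beta$. The election has polynomial size. The budget is $q\pi_0$.

If there is a packing, bribe its $q$ voters to cast $\tau$. Every candidate then has penalty at least $P$, and $p$ wins.

Conversely, consider a successful bribery within the budget. The total margin of $D_0$ starts at $-q\Phi(\tau)$, so it must rise by at least $\Phi(\tau)/\pi_0$ per unit of the budget. By Properties 2 and 3, bribing a bystander raises it by at most $\Phi(\tau)$, and bribing an opponent raises it by at most $\rho^*\Phi(\tau)$. Voters of price $\pi_0$ thus achieve at most the required rate. Since $\pi_1>\rho^*\pi_0$, all other voters fall strictly short of it. So exactly $q$ voters are bribed, all from $L$.

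The penalty of $p$ remains $P$. The members of $D$ together need a further penalty of $\sigma q$, so the new ballots give nothing to $Y$. Hence each $c\in Y$ has lost a penalty of at most $\kappa(c)$, and the erased ballots are a packing.~\end{proof}

\section{Bribery in First-Last Elections}

One rule of Theorem~\ref{thm:hs} is still to be treated with prices. Fitzsimmons and Hemaspaandra~\cite{FH22} connected control by replacing voters in First-Last with Exact Bipartite Matching. The same connection governs bribery, however little the prices differ.

\begin{theorem}\label{thm:fl}
For every rational $\rho>1$, First-Last \$bribery with spread at most $\rho$ is polynomial-time Turing equivalent to Minimum-Weight Exact Bipartite Matching, as is the problem with arbitrary prices. With two fixed prices $\pi_0<\pi_1$, it is polynomial-time Turing equivalent to Exact Bipartite Matching.
\end{theorem}

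\begin{proof}
View each voter as an arc from the first-ranked to the last-ranked candidate. The score $\mathrm{sc}(c)$ is the outdegree of $c$ minus its indegree. A bribe replaces an arc by one leaving $p$.

We first reduce bribery to matching. Try each number $q\le n$ of bribes and each final score $T\in[-n,n]$ of $p$. Color the voter arcs red and weight them by price. Add nodes $y$ and $z$, and for each $c\ne p$ add $q$ arcs $c\to y$ and $2n$ arcs $z\to c$, all blue and of weight $0$. Put
\[
\delta(c)=\mathrm{sc}(c)-T\quad(c\ne p),\qquad \delta(p)=\mathrm{sc}(p)+q-T,\qquad\delta(y)=-q,
\]
and choose $\delta(z)$ so that these values sum to $0$. Successful briberies with parameters $q,T$ correspond to arc sets with exactly $q$ red arcs and net outflow $\delta(u)$ at every node $u$. The red arcs are the bribed voters, the arcs $c\to y$ count the new rankings with $c$ last, and the arcs $z\to c$ count the points by which $c$ finishes below $T$.

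Form a bipartite graph with one left vertex per arc and $\delta(u)+\mathrm{indeg}(u)$ right copies of each node $u$, discarding $(q,T)$ if one of these numbers is negative. Join each arc to the copies of its tail, using its own color and weight, and to the copies of its head by blue edges of weight $0$. The sets of arcs matched to their tails in perfect matchings are exactly the sets with net outflow $\delta$. This completes the reduction.

With two fixed prices the weights are bounded, and they can be removed in the usual way. If each side has $\nu$ vertices, put $w'(e)=(\nu+1)w(e)$, plus $1$ if $e$ is red. For each of the polynomially many possible costs $W'$ within the budget, ask for a perfect matching of $w'$-weight exactly $(\nu+1)W'+q$. To do so, replace each edge with $w'(e)>0$ by a path of $2w'(e)-1$ edges colored alternately red and blue, starting with red.

For the other direction, take a matching instance with sides $A_1,A_2$ of size $\nu\ge1$. We may assume that $r\le\nu$ and that all weights are at most $W$. Let $q=\nu+r$, and choose an integer $M>W$ with $(M+W+1)/M\le\rho$. For $u\in A_1$ and $v\in A_2$, a blue edge $e=uv$ becomes a voter $u\to v$ of price $M+w(e)$. A red edge $e=uv$ becomes voters $u\to c_e$ and $c_e\to v$ of prices $M+w(e)$ and $M$, where $c_e$ is a new candidate. Add candidates $p,d,z$ and $2q$ buffer candidates. Using filler voters $c\to z$ of price $M+W+1$, raise the scores to $q+1$ on $A_1$, to $q-1$ on $A_2$, to $q$ on the buffers and the $c_e$, and to $2q$ on $d$. The score of $p$ is $0$. The budget is $qM+W$.

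A perfect matching with $r$ red edges and weight at most $W$ corresponds to $q$ voters within the budget. Bribing them to vote $p\to d$ gives $p$ the score $q$, and no candidate more.

Conversely, the budget allows at most $q$ bribes. Each bribe lowers at most two scores, so with fewer than $q$ bribes some buffer beats $p$. A successful bribery thus has exactly $q$ voters, and so cannot afford a filler. As $p$ ends with score $q$, all new rankings must put $d$ last. It follows that each member of $A_1$ loses an outgoing arc, that $c_e$ loses its outgoing edge arc if it loses its incoming arc, and that each member of $A_2$ loses at most one incoming arc. The erased arcs therefore contain the paths of a perfect matching. They contain nothing else, since a further arc would force a second erased arc into some member of $A_2$. This matching has $q-\nu=r$ red edges and weight at most $W$.

For an unweighted instance, use price $\pi_0$ for the edge voters, price $\pi_1$ for the fillers, and budget $q\pi_0$. The same argument applies.~\end{proof}

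\section{\uppercase{Results and Discussion}}

We can now assemble the classification.

\begin{theorem}
Let $\mathcal E$ be a pure scoring rule and $\rho\ge1$ a rational. If $\mathcal E$ is ultimately equivalent to a rule in the table of Section~2, then $\mathcal E$-\$bribery with spread at most $\rho$ has the complexity shown there. Otherwise it is NP-complete.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:hs} covers $\rho=1$ and all rules outside the table. Theorems~\ref{thm:easy} and~\ref{thm:hard} give the second and third rows, and Theorem~\ref{thm:fl} gives the fourth. In the first row, the trivial rule elects everyone, and \$bribery is in P for $1$-approval~\cite{FHH09} and for $2$-approval and $2$-veto~\cite{FH23}.

The result for $1$-veto is stated in~\cite{Lin11}, and also follows by dynamic programming as in Theorem~\ref{thm:fixed}. Fix the numbers of bribed opponents and bystanders, which determines the final penalty of $p$. Then choose for each $c\ne p$ how many of the cheapest voters vetoing $c$ are bribed and how many new vetoes $c$ receives, keeping track of the two sums.~\end{proof}

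One consequence is that a single constant suffices for all rules at once.

\begin{theorem}
For every pure scoring rule and every rational $\rho>4/3$, \$bribery with arbitrary prices is polynomial-time Turing reducible to \$bribery with spread at most $\rho$. Unless $\mathrm{P}=\mathrm{NP}$, this fails for $3$-veto at $\rho=4/3$.
\end{theorem}

\begin{proof}
By the classification and Theorem~\ref{thm:fl}, we need only check that $\rho^*\le4/3$ for $(\alpha,\beta)$-veto. Let $t=\alpha/\beta$. If $t\le3/2$, then $\rho_1=2-1/t\le4/3$. If $3/2<t<2$, then $\rho_2=3/(t+1)<4/3$. If $t\ge2$, then $\rho_2\le(t+2)/(t+1)\le4/3$.~\end{proof}

Thus no pure scoring rule needs unaffordable voters for its resistance to bribery. On the other hand, some inequality of prices is not always enough. For $3$-veto, arbitrary prices between $300$ and $400$ leave bribery easy, while the two prices $300$ and $401$ make it NP-complete. The threshold is also sensitive to the rule. It is $4/3$ for $(0,\ldots,0,-1,-2)$, but only $300/299$ for $(0,\ldots,0,-1,-1.99)$.

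Some questions remain. Our algorithm for $3$-veto tries only $O(n^3)$ sets of bystanders, but the exponent we obtain for $(\alpha,\beta)$-veto is very large and depends on the rule. It would be of interest to make it an absolute constant. Whether First-Last with spread above $1$ is in P depends on the complexity of the weighted exact matching problem, which we have not determined. Finally, our exchange arguments use the fact that a tie is a win, and we make no claim about thresholds in the unique-winner model.

\end{document}
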